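# Inference of Finite Automata Using Spot Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rivest and Schapire proved that an unknown finite automaton can be inferred in polynomial time from experiments and counterexamples, even if it can never be reset. We give a short, self-contained proof of their theorem in its sharpest form. The proof rests on one observation: if an observation table has at least twice as many distinct rows as the automaton has states, then at least half of its rows describe no state at all. Rechecking random entries is therefore enough to expose an unreliable table. For an automaton with $n$ states and $k$ actions, and counterexamples of length at most $m$, the resulting algorithm succeeds with probability $1-\delta$ using $O(n^2)$ counterexamples and $O(n^3(n+m)(kn+\log m+\log(1/\delta)))$ actions and time. This slightly improves the original bound. The algorithm neither knows nor estimates $n$.

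## 1. INTRODUCTION

Suppose that a robot is switched on somewhere in a building it has never seen. It has a few actions, and a sensor that reports one bit. It wants a model that predicts the sensor's report after any sequence of actions. The natural way to build one is to try different sequences from the same place and compare the results. But nobody will carry the robot back after a trial, and without a model it does not know how to walk back.

When the building is a deterministic finite automaton, the problem has a long history. Gold (1978) shows that fitting a smallest automaton to given data is NP-hard. Angluin (1981) shows that a learner relying on experiments alone may need exponentially many. Building on Gold (1972), Angluin (1987) gives a polynomial-time algorithm, $L^*$, for a learner who can both experiment and obtain counterexamples to its conjectures. Her algorithm resets the automaton before every experiment.

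Rivest and Schapire (1993) remove the reset. Their Theorem 2, which sharpens their Theorem 1, gives an algorithm that finds a perfect model with probability at least $1-\delta$, using $O(n^2)$ counterexamples and

$$O\big(n^3(n+m)(n\log(n/\delta)+kn+\log m)\big) \tag{1}$$

actions and time. They run one copy of $L^*$ for each output of a tentative homing sequence, and extend the sequence whenever a copy behaves inconsistently. A copy with more than $n$ distinct rows is passed to a separate randomized procedure, which tries to guess two rows leading to the same state. The textbook proof of Kearns and Vazirani (1994, Chapter 8) follows the same plan with classification trees in place of tables. Later work on learning without a reset includes an algorithm that needs no teacher, but whose exponent depends on the size of a given characterizing set (Groz et al., 2015), and the heuristic $hW$-inference method (Groz et al., 2020).

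In this paper, we give a simpler proof of Rivest and Schapire's theorem. The new step is to count *impossible rows*, those matching no state of the automaton, instead of looking for a pair of rows that collide. In an oversized table, impossible rows are so common that a uniformly random entry makes a good test. Such spot checks are cheap enough to make at every table size, so the learner never has to decide whether its table is too large.

Several ingredients are inherited. The observation table is due to Gold and Angluin. From Rivest and Schapire we take the bisection of counterexamples, the random repetition of experiments, and the use of a growing decision tree to choose among several learners. Our tree is a form of their adaptive homing sequence, and the argument bounding its size goes back to Moore (1956). Random checks also appear in the conformance tests of Yannakakis and Lee (1995). Everything we use about automata and learning is proved below.

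In summary, we obtain (1) with $n\log(n/\delta)$ replaced by $\log(1/\delta)$, from three short lemmas. Sections 3 and 4 contain the proof, and Section 5 compares it with the earlier ones.

## 2. ENVIRONMENTS AND TEACHERS

An *environment* consists of a set $Q$ of $n$ states, a set $B$ of $k\ge1$ actions, a deterministic transition function, and an output function $\gamma:Q\to\{0,1\}$. A *word* is a finite sequence of actions, and $\lambda$ is the empty word. We write $qw$ for the state reached by executing $w$ from $q$, and call $\gamma(qw)$ the *value* of $w$ at $q$. We do not assume that the environment is reduced or strongly connected.

The learner is given $B$ and a number $0<\delta<1$. It may execute actions and observe the output of the current state. It may also *conjecture* an automaton $M$ with a designated start state. We write $M(w)$ for the output of $M$ after reading $w$. If the current state is $q$, then $M$ is a *perfect model* when $M(w)=\gamma(qw)$ for every word $w$.

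A teacher accepts a perfect model. To any other conjecture it returns a *counterexample*, a word $z$ with $M(z)\ne\gamma(qz)$. Its choice may depend on everything that has happened so far. We let $m$ be the length of the longest counterexample received, or 2 if that is larger.

Time is measured on a unit-cost random-access machine that can make uniform random choices. Throughout, $L=\lceil\ln(1/\delta)\rceil$.

## 3. AN ALGORITHM THAT TOLERATES A FAULTY RESET

We first consider a learner whose reset may leave it anywhere. This learner works in *turns*. At the start of a turn, it is placed in some state $q$, which it is not told. It then either executes one word and reads its value at $q$, or makes one conjecture, which is judged from $q$. The state $q$ may depend arbitrarily on the past, but it is fixed before any random choice made during the turn.

Call $w$ a *witness* if $\gamma(qw)\ne\gamma(q'w)$ for the starting states $q,q'$ of two of the learner's turns. We describe a procedure LEARN that finds either a perfect model or a witness.

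### 3.1. *Growing the Table*

The procedure records values in a function $f$. The first time it needs $f(w)$, it spends a turn executing $w$ and stores the value read. A stored value is never changed. Different values may come from different starting states, so we assume nothing about how they fit together.

The procedure keeps two sets of words, $S$ and $E$, both containing $\lambda$. Its *table* consists of the vectors

$$\operatorname{row}(u)=\big(f(ue)\big)_{e\in E},\qquad u\in S\cup SB.$$

The members of $S$ will always have distinct rows. The table is *closed* if each word in $SB$ has the same row as some member of $S$. A closed table defines an automaton $M$ with state set $S$ and start state $\lambda$. The output of state $s$ is $f(s)$, and action $b$ leads from $s$ to the unique $s'\in S$ with $\operatorname{row}(s')=\operatorname{row}(sb)$.

The procedure is shown in Fig. 1. We call an iteration of its outer loop a *pass*, and an execution of lines 5–6 a *spot check*.

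```
Input:  B, δ, and a supply of turns
Output: a perfect model or a witness
Procedure:
 1  S ← {λ};  E ← {λ}
 2  repeat
 3      obtain f(ue) for all u ∈ S ∪ SB and e ∈ E
 4      do |S| + 4L times
 5          begin a turn; draw (s,e) uniformly from S × E; execute se
 6          if the value read is not f(se) then return the witness se
 7      if the table is closed then
 8          begin a turn; conjecture M; if it is accepted then return M
 9          let z be the counterexample; if f(z) = M(z) then return the witness z
10          add to E the word e given by Lemma 1, and fill in its column
11      add to S a word of SB whose row is not the row of any member of S
12  end
```

FIG. 1. The procedure LEARN.

The words returned at lines 6 and 9 are indeed witnesses. In each case, the stored value is the word's value at the starting state of one turn. The spot check or the teacher shows that the word has the opposite value at the starting state of another turn.

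Line 10 uses Rivest and Schapire's bisection, which works for an arbitrary function $f$.

**LEMMA 1.** *Suppose that the table is closed and $f(z)\ne M(z)$, where $|z|\le m$. With at most $\lceil\log_2 m\rceil$ further turns, we can find $s,s'\in S$, $b\in B$ and a suffix $e$ of $z$ such that $\operatorname{row}(sb)=\operatorname{row}(s')$ but $f(sbe)\ne f(s'e)$.*

*Proof.* Write $z=b_1\cdots b_r$. For $0\le i\le r$, let $s_i$ be the state of $M$ after reading $b_1\cdots b_i$, and let

$$a_i=f(s_i\,b_{i+1}\cdots b_r).$$

Then $a_0=f(z)$ and $a_r=f(s_r)=M(z)$, so $a_0\ne a_r$. Repeatedly halve the interval of indices, keeping a half whose endpoints have different values. After at most $\lceil\log_2 r\rceil$ evaluations, we have an $i$ with $a_i\ne a_{i+1}$. Take $s=s_i$, $b=b_{i+1}$, $s'=s_{i+1}$ and $e=b_{i+2}\cdots b_r$. ∎

It follows that line 11 can always be carried out. If the table was not closed, this holds by definition. If it was closed, then after line 10 the word $sb$ differs from $s'$ in the new column, and from every other member of $S$ in an old column.

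Each completed pass thus adds one word to $S$ and at most one to $E$. At the start of pass $j$, therefore,

$$|S|=j,\qquad |E|\le j,\qquad\text{and the members of }S\text{ have distinct rows.} \tag{2}$$

Moreover, the words of $S$ have length less than $j$, and those of $E$ have length at most $m$.

### 3.2. *Checking the Table*

We next show that the spot checks keep the table small.

**LEMMA 2.** *However the starting states of the turns are chosen, the probability that* LEARN *begins pass $4n$ is at most $\delta/(2n)$.*

*Proof.* Consider a spot check in pass $j$, where $2n\le j<4n$. Condition on everything that precedes its random draw, including the starting state $q$.

The vector $(\gamma(pe))_{e\in E}$ takes at most $n$ values as $p$ ranges over $Q$. By (2), at least $j-n\ge j/2$ members of $S$ have a row equal to none of these vectors. For each such $s$, taking $p=qs$ shows that $f(se)\ne\gamma(qse)$ for some $e\in E$. There are at most $j^2$ pairs $(s,e)$, so the check returns a witness with probability at least $1/(2j)$.

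Hence, given that pass $j$ is begun, the probability of getting through all its checks is at most

$$\Big(1-\frac1{2j}\Big)^{j+4L}\le\exp\Big(-\frac12-\frac{L}{2n}\Big).$$

To begin pass $4n$, the procedure must get through $2n$ such passes. This has probability at most $\exp(-n-L)\le\delta/(2n)$. ∎

### 3.3. *Counting the Turns*

Suppose that LEARN never begins pass $4n$. Then it makes fewer than $4n$ conjectures, and every word it executes has length at most $4n+m$. Since $S$ and $E$ only grow, filling the table takes at most $(k+1)(4n)^2$ turns altogether. Each pass spends at most $4n+4L$ turns on spot checks, and at most $2+\lceil\log_2 m\rceil$ on its conjecture and counterexample. The number of turns is therefore at most

$$N=(k+1)(4n)^2+4n\big(4n+4L+2+\lceil\log_2 m\rceil\big)=O\big(n(kn+\log m+\log(1/\delta))\big). \tag{3}$$

A direct implementation is fast enough. Store $f$ in a trie whose child arrays are initialized lazily, so that each access takes $O(n+m)$ time. In each pass, reading the whole table and comparing each row with each row of $S$ takes $O(kn^2(n+m))$ time. The spot checks and the bisection take $O((n+L+\log m)(n+m))$ time. Summing over the passes gives a running time of $O(nN(n+m))$.

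## 4. AN ALGORITHM THAT NEEDS NO RESET

### 4.1. *Building a Tree of Witnesses*

A witness shows that a learner's turns began in at least two different states, and gives a way of telling them apart. We therefore replace that learner by two new ones. Whenever the old learner would have had a turn, we execute its witness, and let the value decide which of the two gets the turn.

This rule grows a binary tree, as shown in Fig. 2. Each internal node $v$ holds a word $w_v$ and has children numbered 0 and 1. Each leaf holds a copy of LEARN, with its own $S$, $E$ and $f$, waiting for its next turn.

```
Input:  B, δ, and access to the environment and the teacher
Output: a perfect model
Procedure:
 1  create a tree with one node, holding a new copy of LEARN
 2  repeat
 3      v ← the root
 4      while v is not a leaf do
 5          execute w_v;  v ← the child of v numbered by the value read
 6      give one turn, from the current state, to the copy at v,
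            and run it until it returns or needs another turn
 7      if it returns a model then output the model and halt
 8      if it returns a witness w then
 9          w_v ← w;  give v two children, each holding a new copy of LEARN
10  end
```

FIG. 2. Inferring an environment without a reset.

**LEMMA 3.** *The tree never has more than $n$ leaves.*

*Proof.* For a node $v$, let $Q_v$ be the set of states from which the descent of lines 3–5 would reach $v$. Let $h_v$ be the word executed on the way, that is, the concatenation of the words at the proper ancestors of $v$. Neither $Q_v$ nor $h_v$ changes once $v$ exists. The sets at the leaves are disjoint, so it suffices to show that every $Q_v$ is nonempty.

At the root, $Q_v=Q$. Suppose that the copy at $v$ returns a witness $w$. Each of its turns began in a state $qh_v$ with $q\in Q_v$. By the definition of a witness, both of the sets

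$$\{q\in Q_v:\gamma(qh_vw)=0\}\qquad\text{and}\qquad\{q\in Q_v:\gamma(qh_vw)=1\}$$

are nonempty. These are the sets belonging to the two children of $v$. ∎

### 4.2. *Bounding the Total Cost*

We can now prove the main result.

**THEOREM 4.** *For every environment and every $0<\delta<1$, with probability at least $1-\delta$, the algorithm of Fig. 2 halts with a perfect model after at most $8n^2$ counterexamples, and its running time and number of actions are both*

$$O\big(n^3(n+m)(kn+\log m+\log(1/\delta))\big).$$

*Proof.* By Lemma 3, the tree has depth less than $n$ and has fewer than $2n$ nodes. So fewer than $2n$ copies of LEARN are ever created. The starting state of each turn is fixed before the copy makes its random draw, so Lemma 2 applies to each copy, conditionally on the history up to its creation. By a union bound over the copies in order of creation, with probability at least $1-\delta$ no copy begins pass $4n$. Assume that none does.

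Each iteration of the main loop gives a turn to some copy, and each copy takes at most $N$ turns. The algorithm therefore halts within $2nN$ iterations. It can halt only at line 7, just after the teacher has accepted its model, so that model is perfect.

Each copy receives fewer than $4n$ counterexamples, for a total below $8n^2$. Each iteration executes at most $n$ words, each of length at most $4n+m$. The number of actions is thus $O(n^2N(n+m))$. By Section 3.3, the copies together also use $O(n^2N(n+m))$ time. Substituting (3) gives the stated bound. ∎

Since $\log(1/\delta)\le n\log(n/\delta)$, Theorem 4 implies the bound (1).

The proof does not depend on where a turn leaves the robot. It therefore also covers a teacher who promises only that the model errs somewhere along $z$. The learner executes $z$ during the same turn and cuts it off at the first wrong prediction.

## 5. COMPARISON WITH EARLIER PROOFS

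The proof above does without four parts of Rivest and Schapire's argument.

* *The procedure for oversized tables.* Their procedure selects $n+1$ rows, guesses a pair that collides, finds a column separating the pair, and guesses which of the two entries is wrong. Its guaranteed chance of success is $1/(n(n+1))$. A spot check draws one entry blindly, and in the passes that matter it succeeds with probability more than $1/(8n)$.

* *The estimate of $n$.* To know when to start that procedure, their algorithm must be given $n$. They remove this assumption by repeated doubling, whose details they omit. Here the checks run in every pass, and $n$ occurs only in the analysis.

* *The analysis of $L^*$.* Their proof invokes Angluin's analysis, modifies her algorithm, and monitors the simulated queries for inconsistency. We need only (2), which holds whatever values are stored in $f$. We never argue that the table converges to the environment.

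* *The theory of homing sequences.* They first learn with a given homing sequence, then construct a preset one, and finally make it adaptive to reach (1). Lemma 3 is all that remains of these three stages.

The proof of Kearns and Vazirani likewise develops homing sequences and treats oversized hypotheses by a separate procedure.

## 6. CONCLUSIONS AND OPEN QUESTIONS

Learning without a reset follows from three facts. An unsuccessful pass yields a witness or a new row. A table with too many rows soon yields a witness. And fewer than $n$ witnesses can ever be found.

We have treated the state-based theorem for general automata. Rivest and Schapire also give a diversity-based algorithm and algorithms for permutation automata, which we have not reproved. Their question of whether the many copies of the learner can be merged to save time is not settled here. It would also be interesting to know whether the spot checks, which are the algorithm's only use of randomness, can be replaced by a deterministic schedule of polynomial length.

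## REFERENCES

ANGLUIN, D. (1981), A note on the number of queries needed to identify regular languages, *Inform. and Control* **51**, 76–87.

ANGLUIN, D. (1987), Learning regular sets from queries and counterexamples, *Inform. and Comput.* **75**, 87–106.

GOLD, E. M. (1972), System identification via state characterization, *Automatica* **8**, 621–636.

GOLD, E. M. (1978), Complexity of automaton identification from given data, *Inform. and Control* **37**, 302–320.

GROZ, R., BREMOND, N., SIMÃO, A., AND ORIAT, C. (2020), $hW$-inference: A heuristic approach to retrieve models through black box testing, *J. Systems and Software* **159**.

GROZ, R., SIMÃO, A., PETRENKO, A., AND ORIAT, C. (2015), Inferring finite state machines without reset using state identification sequences, *in* "Testing Software and Systems," Lecture Notes in Computer Science, Vol. 9447, Springer.

KEARNS, M. J., AND VAZIRANI, U. V. (1994), "An Introduction to Computational Learning Theory," MIT Press, Cambridge, MA.

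MOORE, E. F. (1956), Gedanken-experiments on sequential machines, *in* "Automata Studies" (C. E. Shannon and J. McCarthy, Eds.), pp. 129–153, Princeton University Press.

RIVEST, R. L., AND SCHAPIRE, R. E. (1993), Inference of finite automata using homing sequences, *Inform. and Comput.* **103**, 299–347.

YANNAKAKIS, M., AND LEE, D. (1995), Testing finite state machines: Fault detection, *J. Comput. System Sci.* **50**, 209–227.
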